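\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rankpsd}{rank_{psd}}
\DeclareMathOperator{\trace}{Tr}

\theoremstyle{plain}
\newtheorem{fact}{Fact}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]

\title{Bounding the bounds on the positive semidefinite rank:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The positive semidefinite (PSD-) rank of a slack matrix measures the size of the smallest
semidefinite program describing a polytope. Riazanov and Vyalyi proved that four general lower
bounds on the PSD-rank are at most polynomial in the ordinary rank of the matrix and the logarithm
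of its size. We give a short self-contained proof of their result. The two bounds based on
fidelity, which account for most of the original argument, are reduced to the sum of the row maxima
by the Cauchy--Schwarz inequality. This also removes the dependence on the size of the matrix.
\end{abstract}

\section{Introduction}

A linear function can sometimes be optimized efficiently over a polytope with very many facets,
because the polytope is a projection of the feasible set of a small linear or semidefinite program.
The least sizes of such programs are the \emph{nonnegative} and the \emph{semidefinite extension
complexities} of the polytope.

Yannakakis~\cite{Yan91} expressed the first of them as the nonnegative rank of the slack matrix,
and the second was identified with the PSD-rank in~\cite{FMP12,GPT13}. These characterizations led
to superpolynomial lower bounds for the cut and travelling salesman polytopes, first for linear
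programs~\cite{FMP12} and then for semidefinite ones~\cite{LRS15}. The proofs depend on the
structure of the particular polytopes.

Lee, Wei and de Wolf~\cite{LWdW} studied lower bounds on the PSD-rank that apply to every
nonnegative matrix. One of them, $B_2$, comes from mutual information. Another, $B_4$, is the sum
of the row maxima. Two more, $B_3$ and $B_5$, use the fidelities between columns. Riazanov and
Vyalyi~\cite[Theorems 4.1--4.4]{RV17}, who call these quantities \emph{bounding functionals},
showed that their power is limited: for a suitably normalized matrix of rank $r$ with $m$ columns,
\begin{equation}\label{RV}
B_2\le r,\qquad B_3\le(\ln m+1)^2r^2,\qquad B_4\le r,\qquad B_5\le(\ln m+1)r^2.
\end{equation}
Their tool is an iterative elimination of rows, analysed separately for three functionals. The
longest part is the bound on $B_3$, on which the bound on $B_5$ depends. It takes four lemmas: a
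comparison of fidelity with statistical distance, a harmonic-sum argument that passes to a uniform
distribution, row elimination for the mean statistical distance, and an extremal problem for
matrices with sorted rows.

Short proofs are known for the other two inequalities. Lavi~\cite[Sect.~3.3]{Lav26} notes that
$B_4\le r$ follows by applying a rank inequality of Fan and Hoffman~\cite{FH53} to a square matrix
with the maxima on its diagonal. In the language of general probabilistic theories, the bound on
$B_2$ appears in~\cite[Theorem~2]{FMPT}, and Matsumoto and Kimura~\cite[Corollary~2]{MK18} derive
it from a bound on the analogue of $B_4$. For $B_3$ and $B_5$ we know of no proof other than the
original one.

\subsection*{Contribution}

We prove \eqref{RV} in the stronger form
\begin{equation}\label{new}
B_2\le r,\qquad B_3\le r^2,\qquad B_4\le r,\qquad B_5\le r^2.
\end{equation}
The simplification comes from the inequality $B_3\le B_4^2$, which does not involve the rank. Its
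proof is the single line~\eqref{chain}, and it replaces all four lemmas listed above. The rank is
then needed only once, to bound a trace, and there is no elimination procedure.

The arguments for $B_4$ and $B_2$ are the known ones just cited, written out to make the proof
complete. The line~\eqref{chain} also has a precedent. Its lower bound on the mean fidelity amounts
to the fact that Sibson's information of order $1/2$ is at most that of order $\infty$
(see~\cite{Ver15}). What we add is the observation that this estimate, which we prove directly,
settles both fidelity bounds.

\subsection*{Outline of the paper}

Sect.~\ref{prel} fixes the notation, and Sect.~\ref{known} defines the four functionals. The whole
proof of~\eqref{new} is in Sect.~\ref{maxima}--\ref{sectB5}. Sect.~\ref{extra} is a supplement that
lowers the exponents for $B_3$ and $B_5$.

\section{Preliminaries}\label{prel}

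\subsection{PSD-factorizations and slack matrices}

For a nonnegative matrix $M=(m_{ij})$, the \emph{PSD-rank} $\rankpsd M$ is the least $d$ such that
$m_{ij}=\trace(U_iV_j)$ for some Hermitian positive semidefinite $d\times d$ matrices $U_i,V_j$.
The \emph{slack matrix} of a polytope lists the slack of each vertex in each facet inequality. Its
ordinary rank exceeds the dimension of the polytope by one, so for slack matrices the
bounds~\eqref{new} depend on the dimension alone.

\subsection{Stochastic matrices and fidelity}

A nonnegative matrix $M\in\RR^{n\times m}$ is \emph{stochastic} if its columns $M_1,\dots,M_m$ are
probability distributions. The \emph{fidelity} of two columns, and its mean square under a
distribution $q$ on $\{1,\dots,m\}$, are
\[
F(M_j,M_k)=\sum_{i=1}^n\sqrt{m_{ij}m_{ik}},\qquad
Q(q)=\sum_{j,k=1}^m q_jq_kF(M_j,M_k)^2 .
\]
We write $\log$ for the binary logarithm.

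\section{Bounding functionals on the PSD-rank}\label{known}

The two facts below are taken from~\cite{LWdW}. They explain the interest of the functionals, but
our proofs use only the definitions.

\subsection{Bound via mutual information}

Let $P=(P_{ij})$ be the matrix of a joint distribution of $X$ and $Y$, with row sums $p_i$ and
column sums $q_j$. The mutual information of $X$ and $Y$ is
\[
I(X:Y)=\sum_{i,j:\,P_{ij}>0}P_{ij}\log\frac{P_{ij}}{p_iq_j}.
\]

\begin{fact}
The PSD-rank of $P$ is at least $B_2(P)=2^{I(X:Y)}$.
\end{fact}

\subsection{Bounds via fidelity and row maxima}

\begin{fact}
The PSD-rank of a stochastic matrix $M\in\RR^{n\times m}$ is at least each of
\[
B_3(M)=\max_q\frac1{Q(q)},\qquad
B_4(M)=\sum_{i=1}^n\max_j m_{ij},\qquad
B_5(M)=\sum_{i=1}^n\max_q\frac{\sum_j q_jm_{ij}}{\sqrt{Q(q)}}.
\]
Here $q$ ranges over the distributions on $\{1,\dots,m\}$, and in $B_5$ it is chosen separately for
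each $i$.
\end{fact}

\section{Upper bounds on the bounding functionals}\label{upper}

Zero rows affect neither the rank nor any of the functionals, so we assume that there are none.

\subsection{Row maxima}\label{maxima}

For a stochastic matrix $M$ put $w_i=\max_j m_{ij}>0$.

\begin{lem}[\cite{RV17}; proof as in \cite{FH53,Lav26}]\label{trace}
If $M\in\RR^{n\times m}$ is stochastic of rank $r$, then $\sum_i w_i\le r$.
\end{lem}

\begin{proof}
Let $N$ be the $n\times n$ matrix whose $i$-th column is a column of $M$ with $i$-th entry $w_i$
(columns may repeat). Since $N$ is stochastic, $\|Nx\|_1\le\|x\|_1$ for all $x\in\mathbb C^n$, so
its eigenvalues have modulus at most $1$. Since $\rank N\le r$, at most $r$ of them, counted with
multiplicity, are non-zero. Hence $\sum_i w_i=\trace N\le r$.
\end{proof}

\subsection{Upper bound on $B_2$}

\begin{thm}
If $P$ is the matrix of a joint distribution of $X$ and $Y$, then $B_2(P)\le\rank P$.
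\end{thm}

\begin{proof}
Discard the zero columns of $P$. The matrix with entries $m_{ij}=P_{ij}/q_j$ is stochastic and has
the same rank as $P$. By $m_{ij}\le w_i$, the concavity of the logarithm and Lemma~\ref{trace},
\[
I(X:Y)=\sum_{i,j:\,P_{ij}>0}P_{ij}\log\frac{m_{ij}}{p_i}
\le\sum_i p_i\log\frac{w_i}{p_i}\le\log\sum_i w_i\le\log\rank P.\qedhere
\]
\end{proof}

\subsection{Upper bound on $B_3$}

\begin{thm}\label{TB3}
If $M$ is stochastic of rank $r$, then $B_3(M)\le B_4(M)^2\le r^2$.
\end{thm}

\begin{proof}
Let $q$ be any distribution and put $p_i=\sum_j q_jm_{ij}$, so that $\sum_i p_i=1$. Then
\begin{equation}\label{chain}
\sqrt{Q(q)}\ \ge\ \sum_{i,j,k}q_jq_k\sqrt{m_{ij}m_{ik}}
\ \ge\ \sum_{i,j,k}q_jq_k\frac{m_{ij}m_{ik}}{w_i}
\ =\ \sum_i\frac{p_i^2}{w_i}\ \ge\ \frac1{\sum_i w_i}.
\end{equation}
The first inequality says that the root mean square of the fidelities is at least their mean. The
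second holds term by term, since $\sqrt{m_{ij}m_{ik}}\le w_i$. The third is the Cauchy--Schwarz
inequality $(\sum_i p_i)^2\le(\sum_i p_i^2/w_i)(\sum_i w_i)$. Thus
$1/Q(q)\le(\sum_i w_i)^2=B_4(M)^2$, which is at most $r^2$ by Lemma~\ref{trace}.
\end{proof}

\subsection{Upper bounds on $B_4$ and $B_5$}\label{sectB5}

\begin{thm}\label{TB5}
If $M$ is stochastic of rank $r$, then $B_4(M)\le r$ and $B_5(M)\le B_4(M)\sqrt{B_3(M)}\le r^2$.
\end{thm}

\begin{proof}
The first claim is Lemma~\ref{trace}. In the $i$-th summand of $B_5(M)$, for every $q$, the
numerator is at most $w_i$ and the denominator is at least $1/\sqrt{B_3(M)}$. Sum over $i$ and
apply Theorem~\ref{TB3}.
\end{proof}

This completes the proof of \eqref{new}, and therefore of \eqref{RV}.

\subsection{Supplement: smaller exponents}\label{extra}

The following refinement is not needed for \eqref{RV}. It uses the rank a second time.

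\begin{prop}
If $M$ is stochastic of rank $r$, then $B_3(M)\le r^{4/3}$ and $B_5(M)\le r^{5/3}$.
\end{prop}

\begin{proof}
Fix a distribution $q$ and put
\[
a=\sum_{i,j}q_jm_{ij}^{3/2}w_i^{-1/2},\qquad
b=\sum_{i,j}q_jm_{ij}^{1/2}w_i^{1/2},\qquad
T_{jk}=\sqrt{q_jq_k}\sum_i\sqrt{\frac{m_{ij}}{w_i}}\;m_{ik}.
\]
The matrix $T$ has trace $a$, and $0\le T_{jk}\le\sqrt{q_jq_k}\,F(M_j,M_k)$ because
$m_{ik}\le w_i$. It is a matrix product with $M$ as a factor, so the orthogonal projection $\Pi$
onto its column space has rank at most $r$. Three applications of Cauchy--Schwarz, with
$\|\cdot\|_F$ the Frobenius norm, give
\begin{align*}
a^2&=(\trace \Pi T)^2\le\|\Pi\|_F^2\,\|T\|_F^2\le r\,Q(q),\\
b^2&\le\Big(\sum_i w_i\Big)\sum_i\Big(\sum_j q_j\sqrt{m_{ij}}\Big)^2\le r\sqrt{Q(q)},\\
ab&\ge\Big(\sum_{i,j}q_jm_{ij}\Big)^2=1.
\end{align*}
The middle line also uses Lemma~\ref{trace} and the first inequality of~\eqref{chain}. Hence
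$1\le a^2b^2\le r^2Q(q)^{3/2}$, so $B_3(M)\le r^{4/3}$. Theorem~\ref{TB5} now gives
$B_5(M)\le r\cdot r^{2/3}$.
\end{proof}

\end{document}
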